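# A short proof of the error bound for the semiparametric estimate of a Kronecker-structured latent covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niu and Zhao (2019) estimate the latent covariance matrix of a high dimensional matrix-variate by combining Kendall's τ, median absolute deviations and singular value thresholding. Their main theorem is an oracle inequality for this estimate. We give a short, self-contained proof in which only one linear statistic is bounded in operator norm, and all other errors are handled by entrywise second moments. The theorem as printed is false in certain degenerate cases, as we show by two examples. With the tuning parameter and the regularity of the marginals made precise, we prove it at the stated rate and with leading constant one, for all ranks and dimensions, whenever the latent correlations stay away from ±1. Under the Kronecker model, it also holds for arbitrary correlations if the variances are comparable or the marginals have finitely many shapes.

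*Key words:* matrix-variate, latent covariance matrix, Kendall's τ, Kronecker product, oracle inequality

## 1 Introduction

Many multivariate procedures start from an estimated covariance matrix, and in high dimensions a good estimate requires some structure. For matrix-valued observations $X_1,\dots,X_n\in\mathbb R^{p\times q}$, such as signals recorded over space and time, a common structure is

$$\mathbf\Sigma=\sum_{i=1}^r A_i\otimes B_i,\qquad A_i\in\mathbb R^{q\times q},\quad B_i\in\mathbb R^{p\times p}.\tag{1.1}$$

A rearrangement $\mathcal T$ of the entries turns (1.1) into a matrix of rank at most $r$ (Van Loan and Pitsianis, 1993). For Gaussian data, Tsiligkaridis and Hero (2013) thresholded the singular values of the rearranged sample covariance matrix. Puchkin and Rakhuba (2024) obtained dimension-free bounds for that method. To allow heavy tails, Niu and Zhao (2019) started instead from $\hat{\mathbf\Sigma}^\tau=\hat D\hat{\mathbf R}^\tau\hat D$, which is built from rank correlations and robust scales. Our subject is their Theorem 2, in the numbering of the accepted manuscript.

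These three analyses all bound the whole rearranged error in operator norm, and then use an oracle inequality of the type proved by Koltchinskii et al. (2011). For $\hat{\mathbf\Sigma}^\tau$, this route needs an operator norm theorem for $\hat{\mathbf R}^\tau$, a uniform rate for $\hat D$, and operator norm bounds for four products with random diagonal matrices. Niu and Zhao treat the products by the inequality

$$\|\mathcal T(DFD)\|_{op}\le\|D\|_{\max}^2\|\mathcal T(F)\|_{op},\tag{1.2}$$

which does not hold in general.

This paper makes two contributions. First, we show that none of these three intermediate results is needed. Soft thresholding tolerates an extra error that is small in Frobenius norm. The nonlinearity of the sine function and the entire effect of $\hat D$ can be put into that error, and what remains is linear in Kendall's τ with deterministic weights. Second, we identify conditions under which the theorem is true, and show that they cannot simply be dropped.

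**Notations.** The operator, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $\circ$ is the entrywise product. For a random variable $Y$, $\|Y\|_{L^k}=(E|Y|^k)^{1/k}$. We put $N=pq$, and the indices $a,b$ run over $1,\dots,N$. The distribution and $p,q,r$ may depend on $n$, and limits are as $n\to\infty$. Constants $C,C_0$ depend only on the constants in the assumptions. Finally, $Y_n\asymp_p b_n$ means that $Y_n/b_n$ and $b_n/Y_n$ are both $O_p(1)$.

## 2 Latent covariance matrix estimation for matrix-variate

### 2.1 Review of the model

The vectors $x_k=\mathrm{vec}(X_k)=(x_{ak})$ are i.i.d. with a margin-preserved nonparanormal distribution. Thus strictly increasing transformations of the coordinates turn $x_k$ into a $N(0,\mathbf R)$ vector, where $\mathbf R$ is a correlation matrix. The latent covariance matrix is $\mathbf\Sigma=D\mathbf RD$, where $D$ is diagonal with entries $\sigma_a=\{\mathrm{var}(x_{ak})\}^{1/2}$.

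Let $U_{kl}=\mathrm{sign}(x_k-x_l)$. Kendall's τ matrix $\mathbf T=E(U_{12}U_{12}^\top)$ satisfies $\mathbf R=\sin(\frac\pi2\mathbf T)$ entrywise.

### 2.2 Estimate of the latent covariance matrix

Let $\xi_a$ be the median of $x_{ak}$, and let $c_a$ be the constant for which $c_a|x_{ak}-\xi_a|$ has median $\sigma_a$. Define

$$\hat{\mathbf T}=\binom n2^{-1}\sum_{k<l}U_{kl}U_{kl}^\top,\qquad \hat\sigma_a=c_a\operatorname{med}_k\big|x_{ak}-\operatorname{med}_l x_{al}\big|.$$

Put $\hat{\mathbf R}^\tau=\sin(\frac\pi2\hat{\mathbf T})$, $\hat D=\mathrm{diag}(\hat\sigma_a)$ and $\hat{\mathbf\Sigma}^\tau=\hat D\hat{\mathbf R}^\tau\hat D$.

The linear map $\mathcal T:\mathbb R^{N\times N}\to\mathbb R^{q^2\times p^2}$ is determined by $\mathcal T(A\otimes B)=\mathrm{vec}(A^\top)\mathrm{vec}(B)^\top$. It only permutes entries, so it preserves inner products. *Soft thresholding* of a matrix replaces each singular value $\mu$ by $(\mu-\lambda/2)_+$. The estimate $\hat{\mathbf\Sigma}^\tau_{LR}$ is obtained by soft thresholding $\mathcal T(\hat{\mathbf\Sigma}^\tau)$ and applying $\mathcal T^{-1}$.

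## 3 Asymptotic properties of the estimate

### 3.1 Assumptions and the bound to be proved

Write $s=\|D\|_{\max}$, $\rho=\|\mathcal T(\mathbf R)\|_{op}$ and $\delta_r=\min_{\mathrm{rank}(G)\le r}\|G-\mathcal T(\mathbf\Sigma)\|_F$. Under (1.1), $\delta_r=0$. The rates of Niu and Zhao are

$$\omega_n^{(1)}=\sqrt{\frac{p^2+q^2+\log n}{n}}+\frac{N\log N}{n},\qquad \omega_n^{(0)}=s^2\omega_n^{(1)}+s\rho\sqrt{\frac{\log\max(p,q)}{n}}.$$

Their theorem bounds the squared error by $\delta_r^2+r(\omega_n^{(0)})^2$, with probability tending to one, when $\lambda>C\omega_n^{(0)}$. The bound must in fact involve $\lambda$, since the estimate vanishes for large $\lambda$. The oracle inequality they invoke has the remainder $(1+\sqrt2)^2r\lambda^2/4$. We therefore aim at

$$\|\hat{\mathbf\Sigma}^\tau_{LR}-\mathbf\Sigma\|_F^2\le\delta_r^2+r\lambda^2,\tag{3.1}$$

which gives their rate when $\lambda\asymp\omega_n^{(0)}$. Fix constants $K\ge1$ and $0<h<1/2$.

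**(A1)** The matrix $\mathbf W=\mathrm{cov}\{\mathrm{vec}(U_{12}U_{12}^\top)\}$ satisfies $\|\mathbf W\|_{op}\le K$. For large $n$, all $A$ with $\|A\|_F=1$, and $0<t=o(\sqrt n\log n)$,
$$P\big(\sqrt n\langle A,\hat{\mathbf T}-\mathbf T\rangle>t\big)\le Ke^{-t^2/K^2}.$$

**(A2)** Each of the variables $x_{ak}$ and $c_a|x_{ak}-\xi_a|$ has a density that is at least $1/K$ between its $(1/2-h)$- and $(1/2+h)$-quantiles. Also $c_a\le K$ and $s\ge1/K$.

**Remark 1.** (A1) is the assumption of Niu and Zhao, and we use it only for $t\le3K\sqrt n$. (A2) is a uniform version of theirs, which bounds each density only at the median. Some uniformity is indispensable, because a density can have an arbitrarily narrow spike at its median and almost no mass nearby.

Computing $c_a$ requires the standardized marginals to be known. Suppose that they come from a fixed finite list, with both densities continuous at the medians. Then the pointwise assumption implies (A2), after the data are divided by $s$ if $s<1$. Since $s^2\le s$ in that case, this rescaling only strengthens Theorem 2 below.

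### 3.2 Asymptotic properties of $\hat{\mathbf\Sigma}^\tau_{LR}$

The first lemma is a variant of Theorem 1 of Koltchinskii et al. (2011), in which $\lambda$ has to dominate only part of the error. The second concerns a single coordinate.

**Lemma 1.** *Let $\hat M$ be the soft thresholding of $M+E_1+E_2$, where $\|E_1\|_{op}\le\lambda/4$. For every $G$ of rank at most $r$,*
$$\|\hat M-M\|_F^2\le\|G-M\|_F^2+\tfrac56r\lambda^2+4\|E_2\|_F^2.$$

**Lemma 2.** *Under (A2), $\|\hat\sigma_a-\sigma_a\|_{L^8}\le C(n^{-1/2}+s/n)$ for $n\ge17$.*

These lead to a bound that needs no further condition.

**Theorem 1.** *Assume (A1) and (A2). For large $n$, with probability at least $1-K/n^2$,*
$$\|\hat{\mathbf\Sigma}^\tau_{LR}-\mathbf\Sigma\|_F^2\le\delta_r^2+\tfrac56r\lambda^2+\zeta_n$$
*for all $r\ge1$ and $\lambda\ge C_0s^2\omega_n^{(1)}$. Here $\zeta_n\ge0$ does not depend on $r$ or $\lambda$, and*
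$$E\zeta_n\le C\left(\frac{s^2\|\mathbf R\|_F^2}{n}+\frac{s^4N^2}{n^2}\right).\tag{3.2}$$

Comparing $\|\mathbf R\|_F$ with $\rho$ gives the theorem of Niu and Zhao in corrected form.

**Theorem 2.** *Assume (A1) and (A2), and let $r\ge1$ and $\lambda\ge C_0\omega_n^{(0)}$.*

*(i) If $\max_{a\ne b}|\mathbf R_{ab}|\le1-\epsilon$ for a constant $\epsilon>0$, then (3.1) holds with probability tending to one.*

*(ii) Let $\mathbf R$ be arbitrary, and suppose that $s/\min_a\sigma_a$ is bounded. Then, with probability tending to one,*
$$\|\hat{\mathbf\Sigma}^\tau_{LR}-\mathbf\Sigma\|_F^2\le\{1+O_p(n^{-1})\}\delta_r^2+r\lambda^2.$$
*In particular, (3.1) holds under model (1.1).*

**Remark 2.** Under (1.1), if the standardized marginals come from a finite list as in Remark 1, neither side condition is needed for (3.1). This is verified at the end of Section 6.4.

## 4 Two examples

The examples show that the printed theorem is false, and they play no part in the proofs. Example 1 shows that the factor $1+O_p(n^{-1})$ in Theorem 2(ii) is sharp. Example 2 shows that the condition on the variances cannot be dropped for general marginals, even under (1.1). In both, $\lambda\asymp\omega_n^{(0)}$ and $\mathbf\Sigma$ is singular, as it is in some of the simulations of Niu and Zhao.

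Let $p=q=4^j$ with $j\to\infty$, and let $J_d$ be the $d\times d$ matrix of ones. The Hadamard matrix $H=(J_4-2I_4)^{\otimes j}$ has entries $H_a=\pm1$, operator norm $\sqrt p$ and row sums $\sqrt p$. Take
$$x_{ak}=H_a\phi_a(Z_k),$$
where the $Z_k$ are i.i.d. $N(0,1)$ and each $\phi_a$ is odd and strictly increasing. Then $\hat{\mathbf T}=\mathbf T=\hat{\mathbf R}^\tau=\mathbf R=\mathrm{vec}(H)\mathrm{vec}(H)^\top$ and $\mathbf W=0$, so (A1) holds.

Let $M$ and $\hat M$ be the $p\times p$ matrices with entries $H_a\sigma_a$ and $H_a\hat\sigma_a$. Then $\mathbf\Sigma=\mathrm{vec}(M)\mathrm{vec}(M)^\top$ and $\hat{\mathbf\Sigma}^\tau=\mathrm{vec}(\hat M)\mathrm{vec}(\hat M)^\top$. The singular values of $\mathcal T(\mathbf\Sigma)$ are those of $M\otimes M$, and likewise $\rho=p$.

Let $z_0$ be the upper quartile of $N(0,1)$, $\tilde Z=\operatorname{med}_kZ_k$ and $\theta=z_0^{-1}\operatorname{med}_k|Z_k-\tilde Z|$. The variable $\sqrt n(\theta-1)$ has a nondegenerate normal limit (Hall and Welsh, 1985), so $\theta-1\asymp_pn^{-1/2}$.

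**Example 1.** Take $n=\sqrt p$, $r=1$, $M=H+J_p/2$ and $\phi_a(z)=|M_a|z$. The data are Gaussian with $\sigma_a\in\{1/2,3/2\}$, so (A2) holds. Moreover $\hat{\mathbf\Sigma}^\tau=\theta^2\mathbf\Sigma$.

By Weyl's inequalities, the two largest singular values of $M$ satisfy $\mu_1\asymp n^2$ and $\mu_2\le n$. Hence $\mathcal T(\mathbf\Sigma)$ has one singular value $\mu_1^2\asymp n^4$, and the others are $O(n^3)$. Since $\rho=n^2$, this already refutes (1.2).

Here $\lambda\asymp n^3\log n$, so with probability tending to one only the first singular value survives thresholding. On that event,
$$\|\hat{\mathbf\Sigma}^\tau_{LR}-\mathbf\Sigma\|_F^2-\delta_1^2=\{(\theta^2-1)\mu_1^2-\lambda/2\}^2\asymp_pn^7.$$
This is of larger order than $\lambda^2$. It is also at least of order $\delta_1^2/n$, because $\delta_1^2\le\|\mathbf\Sigma\|_F^2=O(n^8)$.

**Example 2.** Take $n=p^4$. The matrix $S=3^{-j}(J_4-4I_4)^{\otimes j}$ has the same signs as $H$ and rank $3^j$. This construction is borrowed from the literature on sign rank; see Forster (2002). The rows of $S$ sum to zero, $3^{-j}\le|S_a|\le1$, and $\sum_a|S_a|=8^j$.

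Let $\mathcal E$ be the set of positions in the first $3^j$ rows. Form $M$ by adding 1 to the positive entries of $S$ in $\mathcal E$. Then $\mathrm{rank}(M)\le2\cdot3^j$, so $\delta_r=0$ for $r=4\cdot9^j$. Also $1\le s\le2$ and $\lambda\asymp\sqrt j\,4^{-j}$.

If $H_a=-1$, let $\phi_a(z)=|M_a|z$. If $H_a=1$, let $\phi_a$ be continuous, with slope 1 within distance $1/p$ of $\{0,\pm z_0\}$ and slope $t_a$ elsewhere. Since $|\phi_a(z)-t_az|\le3|1-t_a|/p$ and $1/p=o(3^{-j})$, we can choose $t_a=M_a\{1+o(1)\}$ so that $\sigma_a=M_a$. Then $c_az_0\to1$ uniformly in $a$. All slopes are bounded, so (A2) holds.

When $H_a=1$ and $|\tilde Z|+|y-z_0|\le1/p$, we have $\phi_a(\tilde Z\pm y)=\tilde Z\pm\{y+\phi_a(z_0)-z_0\}$. Since $n^{-1/2}=o(1/p)$, it follows that, with probability tending to one,
$$\hat M_a-M_a=\begin{cases}c_az_0(\theta-1),&H_a=1,\\ S_a(\theta-1),&H_a=-1,\end{cases}\qquad\text{for all }a.$$
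As $\theta-1\asymp_p16^{-j}$, we get
$$\alpha:=\sum_a(\hat M_a-M_a)\asymp_p1,\qquad\beta:=\sum_{a\in\mathcal E}(\hat M_a-M_a)=o_p(1).$$
With $\gamma:=\sum_aM_a=\sum_{a\in\mathcal E}M_a\asymp12^j$, this yields
$$\mathbf 1^\top(\hat{\mathbf\Sigma}^\tau-\mathbf\Sigma)\mathbf 1_{\mathcal E}=(\gamma+\alpha)(\gamma+\beta)-\gamma^2\asymp_p12^j.$$
The matrix $\mathcal T(\mathbf 1\mathbf 1_{\mathcal E}^\top)$ has rank one and norm $192^{j/2}$. So $\|\mathcal T(\hat{\mathbf\Sigma}^\tau-\mathbf\Sigma)\|_{op}$ is at least of order $(3/4)^{j/2}$ in probability. Thresholding moves a matrix by at most $\lambda/2$ in operator norm. The squared error of $\hat{\mathbf\Sigma}^\tau_{LR}$ is therefore at least of order $(3/4)^j$, whereas $r\lambda^2\asymp j(9/16)^j$.

## 5 Discussion

The penalty has to dominate only the linear fluctuation of Kendall's τ. The error from the scales is, to first order, proportional to $\mathbf R$ entry by entry, so its Frobenius norm can be paid directly. This is why we need no maximal inequality for $\hat D$, no operator norm bound for a nonlinear statistic, and no growth condition on $p$ and $q$.

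The proof also shows how strong (A1) is. Unless some correlations approach $\pm1$, it forces the rows of $\mathbf R$ to have bounded Euclidean norm. A theory for dense correlation matrices would need a weaker assumption.

## 6 Appendix

### 6.1 Proof of Lemma 1

We use monotonicity of subgradients, as Koltchinskii et al. (2011) do, but choose the subgradient at $G$ so that it cancels most of $E_1$. Let $G=U\Lambda V^\top$ be a compact singular value decomposition, and put
$$Q=\tfrac\lambda2UV^\top+(I-UU^\top)E_1(I-VV^\top),\qquad\hat Q=M+E_1+E_2-\hat M.$$
Both matrices have operator norm at most $\lambda/2$. Moreover $\langle Q,G\rangle=\frac\lambda2\|G\|_*$ and $\langle\hat Q,\hat M\rangle=\frac\lambda2\|\hat M\|_*$. Trace duality gives $\langle\hat Q-Q,\hat M-G\rangle\ge0$, and hence
$$\begin{aligned}\|\hat M-M\|_F^2-\|G-M\|_F^2&=2\langle\hat M-M,\hat M-G\rangle-\|\hat M-G\|_F^2\\&\le2\langle E_1-Q+E_2,\hat M-G\rangle-\|\hat M-G\|_F^2\\&\le\|E_1-Q+E_2\|_F^2.\end{aligned}$$
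Now
$$E_1-Q=UU^\top(E_1-\tfrac\lambda2UV^\top)+(I-UU^\top)E_1VV^\top.$$
The two terms are orthogonal and have rank at most $r$. Their operator norms are at most $3\lambda/4$ and $\lambda/4$, so $\|E_1-Q\|_F^2\le\frac58r\lambda^2$. The inequality $(x+y)^2\le\frac43x^2+4y^2$ completes the proof. ■

### 6.2 Proof of Lemma 2

This is the classical binomial argument for sample quantiles (Serfling, 1980, Section 2.3). Put $Y_k=c_a(x_{ak}-\xi_a)$. The median is 1-Lipschitz for the maximum norm, so
$$|\hat\sigma_a-\sigma_a|\le|\operatorname{med}_kY_k|+|\operatorname{med}_k(|Y_k|-\sigma_a)|.$$
Let $V_k$ stand for either $Y_k$ or $|Y_k|-\sigma_a$, and let $\tilde V=\operatorname{med}_kV_k$. By (A2), $P(\pm V_k>K^2t)\le1/2-t$ for $0<t\le h$. Also $EV_k^2\le Cs^2$, because $|\xi_a-Ex_{ak}|\le\sigma_a$.

If $|\tilde V|>x$, then at least half of the $V_k$ exceed $x$, or at least half lie below $-x$. Hoeffding's inequality gives
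$$P(|\tilde V|>K^2t)\le2e^{-2nt^2},\qquad0<t\le h.$$
A union bound over subsets and Chebyshev's inequality give
$$P(|\tilde V|>x)\le2^nP(|V_1|>x)^{n/2}\le(Cs/x)^n,$$
so $E\tilde V^{16}\le Cs^{16}$ for $n\ge17$. Integrate the first bound up to $K^2h$, and apply the Cauchy–Schwarz inequality on $\{|\tilde V|>K^2h\}$. This yields
$$E\tilde V^8\le Cn^{-4}+Cs^8e^{-nh^2}\le C(n^{-1/2}+s/n)^8.\qquad■$$

### 6.3 Proof of Theorem 1

Put $\Delta=\hat{\mathbf T}-\mathbf T$. We linearize the sine, as in Wegkamp and Zhao (2016), and write
$$\hat{\mathbf\Sigma}^\tau-\mathbf\Sigma=L+B,\qquad L=\Gamma\circ\Delta,\qquad\Gamma_{ab}=\tfrac\pi2\sigma_a\sigma_b\cos(\tfrac\pi2\mathbf T_{ab}).$$
Apply Lemma 1 with $M=\mathcal T(\mathbf\Sigma)$, $E_1=\mathcal T(L)$ and $E_2=\mathcal T(B)$, and set $\zeta_n=4\|B\|_F^2$. Two estimates remain.

**Step 1.** *With probability at least $1-K/n^2$, $\|\mathcal T(L)\|_{op}\le Cs^2\omega_n^{(1)}$.*

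We may assume $\log N\le n$, since otherwise $\|L\|_F\le4s^2N\le4s^2\omega_n^{(1)}$. Let $m=\min\{n,\,p^2+q^2+\lceil\log n\rceil\}$, so that $m\ge\max(\log N,\log n)$. For unit vectors $u,v$,
$$u^\top\mathcal T(L)v=\langle\Gamma\circ\mathcal T^{-1}(uv^\top),\Delta\rangle.$$
The matrix paired with $\Delta$ is deterministic and has Frobenius norm at most $2s^2$. So (A1) with $t=3K\sqrt m$ gives
$$P\big(u^\top\mathcal T(L)v>6Ks^2\sqrt{m/n}\big)\le Ke^{-9m}.$$

Cut $\mathcal T(L)$ into $\ell=\lceil p^2/m\rceil\lceil q^2/m\rceil\le N^2$ blocks with at most $m$ rows and columns each. A unit sphere in dimension at most $m$ has a $1/4$-net of at most $9^m$ points. The operator norm of a block is at most twice the maximum of its bilinear form over two such nets (Vershynin, 2018, Sections 4.2 and 4.4). Hence every block has norm at most $12Ks^2\sqrt{m/n}$, except on an event of probability at most
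$$KN^281^me^{-9m}\le Ke^{-2m}\le K/n^2.$$
Summing the squared norms of the blocks gives $\|\mathcal T(L)\|_{op}^2\le Cs^4\ell m/n$. If $m<n$, then $\ell=1$. If $m=n$, then $\ell\le(1+p^2/n)(1+q^2/n)$. In both cases,
$$\frac{\ell m}n\le\frac{m+p^2+q^2}n+\frac{N^2}{n^2}\le C(\omega_n^{(1)})^2.$$

**Step 2.** *The bound (3.2) holds.*

We have $B_{ab}=(\hat\sigma_a\hat\sigma_b-\sigma_a\sigma_b)\hat{\mathbf R}^\tau_{ab}+\sigma_a\sigma_b(\hat{\mathbf R}^\tau_{ab}-\mathbf R_{ab})-L_{ab}$. By Taylor's formula,
$$|B_{ab}|\le|\hat\sigma_a\hat\sigma_b-\sigma_a\sigma_b|\,\big(|\mathbf R_{ab}|+2|\Delta_{ab}|\big)+2s^2\Delta_{ab}^2.$$
Since $|\Delta_{ab}|\le2$, (A1) applied to a single entry gives $\|\Delta_{ab}\|_{L^4}\le Cn^{-1/2}$. Lemma 2 and $s\ge1/K$ give $\|\hat\sigma_a\hat\sigma_b-\sigma_a\sigma_b\|_{L^4}\le Cs(n^{-1/2}+s/n)$. By the Cauchy–Schwarz inequality,
$$\|B_{ab}\|_{L^2}\le C\big(s|\mathbf R_{ab}|/\sqrt n+s^2/n\big).$$
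Squaring and summing over $a,b$ proves (3.2). ■

### 6.4 Proof of Theorem 2

Put $v_n=s^2\rho^2/n+s^4N^2/n^2$. The ratio $v_n/(\omega_n^{(0)})^2$ is at most $C/\log N$ for $N\ge2$. It is also at most $CN^2/\log n$, because $\rho\le N$ and $s\ge1/K$. The smaller of these bounds tends to zero uniformly in $N$, so $v_n=o(\lambda^2)$. By Theorem 1 and Markov's inequality, it suffices to show that $E\zeta_n\le Cv_n$ in case (i), and $E\zeta_n\le C(rv_n+\delta_r^2/n)$ in case (ii).

**Case (i).** We have $U_{12}=\mathrm{sign}(g)$ for a vector $g\sim N(0,\mathbf R)$. Fix $b$, and put $w_a=\mathrm{cov}\{g_b^2,\mathrm{sign}(g_ag_b)\}$. Use polar coordinates $(g_b,g_a)=\varrho(\cos\psi,\cos(\psi-\alpha))$, where $\alpha=\arccos\mathbf R_{ab}$. Then $E(g_b^2-1\mid\psi)=\cos2\psi$, and $g_ag_b<0$ exactly when $\psi\in(\pi/2,\pi/2+\alpha)$ modulo $\pi$. Therefore
$$w_a=-\frac2\pi\int_{\pi/2}^{\pi/2+\alpha}\cos2\psi\,d\psi=\frac2\pi\mathbf R_{ab}\sqrt{1-\mathbf R_{ab}^2}.$$
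Since $\mathrm{var}(g_b^2)=2$ and $\|\mathbf W\|_{op}\le K$,
$$\|w\|^2=\mathrm{cov}\Big\{g_b^2,\sum_aw_a\,\mathrm{sign}(g_ag_b)\Big\}\le\sqrt{2K}\,\|w\|.$$
It follows that $\sum_a\mathbf R_{ab}^2\le1+\pi^2K/(2\epsilon)$, so $\|\mathbf R\|_F^2\le CN$. Also
$$N=\mathrm{tr}(\mathbf R)=\mathrm{vec}(I_q)^\top\mathcal T(\mathbf R)\mathrm{vec}(I_p)\le\sqrt N\rho.$$
Thus $\|\mathbf R\|_F^2\le C\rho^2$, and (3.2) gives the claim.

**Case (ii).** Let $G$ be a best rank $r$ approximation of $\mathcal T(\mathbf\Sigma)$, so that $\|G\|_*\le\sqrt r\|\mathbf\Sigma\|_F$. Then
$$\sum_{a,b}\sigma_a\sigma_b\mathbf R_{ab}^2=\langle\mathcal T(\mathbf R),G\rangle+\langle\mathcal T(\mathbf R),\mathcal T(\mathbf\Sigma)-G\rangle\le\rho\sqrt r\|\mathbf\Sigma\|_F+\|\mathbf R\|_F\delta_r.\tag{6.1}$$
The left side is at least $s^2\|\mathbf R\|_F^2/C$, and $\|\mathbf\Sigma\|_F\le s^2\|\mathbf R\|_F$. Since $s\ge1/K$, we obtain $s\|\mathbf R\|_F\le C(s\rho\sqrt r+\delta_r)$, and (3.2) gives the claim. ■

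*Verification of Remark 2.* For a finite list of shapes, the lower bound on the densities forces $s\le C$. Lemma 2 applied to $x_{ak}/\sigma_a$ gives $\|\hat\sigma_a-\sigma_a\|_{L^8}\le C\sigma_an^{-1/2}$. Step 2 then yields (3.2) with $\|\mathbf\Sigma\|_F$ in place of $s\|\mathbf R\|_F$. The left side of (6.1) is always at least $\|\mathbf\Sigma\|_F^2/s^2$, so $\delta_r=0$ implies $\|\mathbf\Sigma\|_F\le s^2\rho\sqrt r$. Hence $E\zeta_n\le Crv_n$, and (3.1) follows as above. ■

## References

Forster, J., 2002. A linear lower bound on the unbounded error probabilistic communication complexity. Journal of Computer and System Sciences 65 (4), 612–625.

Hall, P., Welsh, A. H., 1985. Limit theorems for the median deviation. Annals of the Institute of Statistical Mathematics 37, 27–36.

Koltchinskii, V., Lounici, K., Tsybakov, A. B., 2011. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. Annals of Statistics 39 (5), 2302–2329.

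Niu, L., Zhao, J., 2019. High-dimensional semiparametric estimate of latent covariance matrix for matrix-variate. Statistica Sinica 29, 1535–1559. Accepted manuscript SS-2016-0364.

Puchkin, N., Rakhuba, M., 2024. Dimension-free structured covariance estimation. Conference on Learning Theory. arXiv:2402.10032.

Serfling, R. J., 1980. Approximation Theorems of Mathematical Statistics. Wiley.

Tsiligkaridis, T., Hero, A. O., 2013. Covariance estimation in high dimensions via Kronecker product expansions. IEEE Transactions on Signal Processing 61 (21), 5347–5360.

Van Loan, C. F., Pitsianis, N., 1993. Approximation with Kronecker products. In: Linear Algebra for Large Scale and Real-Time Applications. Kluwer, pp. 293–314.

Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

Wegkamp, M., Zhao, Y., 2016. Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. Bernoulli 22 (2), 1184–1226.
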